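# Non-Universal Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

By the non-Gaussian Master theorem, a wide network with smooth activations forgets the law of its hidden weights, apart from the mean and the variance. We show that this theorem cannot be extended to ReLU backpropagation. We exhibit a ReLU perceptron whose output after three SGD steps in μP converges to an explicit random variable. Among standardized weight laws with all moments, *every* non-Gaussian law gives a different limit from the Gaussian one. The example uses the square loss, nonnegative input weights, a zero readout, and one tuned label. A second example has Gaussian input weights, zero biases and readout, a cubic Huber loss, and tuned data. Its feature kernel separates uniform and truncated Gaussian weights from Gaussian ones. Finally, for every $\epsilon\in(0,1)$ we construct a Tensor Program with locally $(1-\epsilon)$-Hölder nonlinearities of growth $1+\epsilon$ whose limit is deterministic and determines the whole weight law.

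## 1 Introduction

Tensor Programs turn the computation of infinite-width limits into a calculus. This calculus describes feature learning in the Maximal Update Parametrization, μP [12], and underlies hyperparameter transfer [13]. It was developed for Gaussian weights. Golikov and Yang [1] proved that other iid weights give the same limits, provided that the nonlinearities are polynomially smooth or Lipschitz.

Neither condition covers the training of a ReLU network, whose backward pass contains a step function. This is the first limitation listed in [1], where smoothing the activation is proposed as a remedy. Is the restriction an artifact of the proof?

We show that it is not. The mechanism has three parts.

1. An SGD step that vanishes in the limit can leave an input with only a Poisson number of active neurons. The next layer then receives a tiny combination of a few columns of the weight matrix $W$.
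2. The derivative of ReLU ignores scale, so the backward signal has order-one correlation with these columns.
3. Multiplication by $W^\top$ turns this correlation into updates of size $\sqrt n$. A few columns of $W$ now determine the output, and no central limit theorem averages them.

We compute the resulting limit and prove that it characterizes the Gaussian law (Theorem 2). The mechanism also operates under a centered initialization with zero biases (Theorem 3). Both examples need specially chosen data. For general programs no discontinuity is needed: an arbitrarily small joint relaxation of the Lipschitz exponent and of linear growth destroys universality (Theorem 4).

## 2 Setup

Call a law $\nu$ on $\mathbb R$ *admissible* if it has mean zero, variance one, and all moments. Weight matrices have the form $W=X/\sqrt n$, where $X\in\mathbb R^{n\times n}$ has iid entries of law $\nu$. Then $\|W\|\to2$ in probability [14]. We write $|\cdot|$ for the Euclidean norm and $\sigma(s)=\max(s,0)$. "With high probability" means with probability tending to one.

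A *Tensor Program* starts from finitely many standard Gaussian vectors, constant scalars, and weight matrices, all independent. It computes, for finitely many $l$,

$$x^l_i=\phi^l(g^{<l}_i,c^{<l}),\qquad g^l=A^lx^l,\qquad c^l=\frac1n\sum_ix^l_i, \tag{1}$$

where $A^l$ is one of the matrices or its transpose. The program does not depend on $n$ or $\nu$. For a test function $\psi$ of all vectors and scalars, put $\Psi_n=n^{-1}\sum_i\psi(g_i,c)$. A function is *polynomially smooth* if it and all its derivatives are polynomially bounded.

**Theorem 1** ([1], Theorems 2 and 9). *If $\psi$ and all $\phi^l$ are polynomially smooth, then $\Psi_n$ converges in probability to a constant that is the same for all admissible $\nu$. For sub-Gaussian $\nu$, this also holds when $\psi$ and all $\phi^l$ are Lipschitz.*

**ReLU networks.** We consider the perceptron

$$h(\xi)=U\xi+b,\quad x(\xi)=\sigma(h(\xi)),\quad k(\xi)=Wx(\xi)+b',\quad f(\xi)=\frac1nV^\top\sigma(k(\xi)).$$

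For an example $(\xi,y)$ and a loss $\ell$, let

$$\chi=\ell'(f(\xi)-y),\qquad \delta=V\odot1_{k(\xi)>0},\qquad d=(W^\top\delta)\odot1_{h(\xi)>0}.$$

One SGD step in μP with learning rate $\eta$ is

$$(V,\;W,\;U,\;b,\;b')\;\mathrel{-}=\;\eta\chi\,\big(\sigma(k(\xi)),\;\delta x(\xi)^\top/n,\;d\xi^\top,\;d,\;\delta\big). \tag{2}$$

Updates are summed over a minibatch. A numerical subscript on a parameter or on a function of $\xi$ counts the steps taken.

**Setup 1.** *There are no biases. Initially $V=0$, and $U\in\mathbb R^{n\times2}$ has iid entries uniform on $[0,1]$. The loss is $\ell(r)=r^2/2$. Fix any $\eta>0$, $a\in(0,\infty)^2$ and $z\in(-\infty,0)^2$, and let $q=\mathbb E(Ua)_j^2$. Train on $(a,1)$, then on $(a,\eta q/2)$, then on $(z,1)$.*

The second label is the infinite-width prediction after the first step.

For $t\in(0,\infty)^N$ and $\mathbf X\sim\nu^{\otimes N}$, define

$$m(t)=\mathbb E\big[\mathbf X\,1_{t\cdot\mathbf X>0}\big],\qquad F_\nu(t)=\mathbb E\,\sigma\big(m(t)\cdot\mathbf X\big),$$

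with $F_\nu=0$ when $N=0$. The coordinates of $m(t)$ are nonnegative, because the indicator is nondecreasing in each centered coordinate of $\mathbf X$. When $N=1$, $F_\nu$ equals

$$\kappa_\nu=\Big(\int\sigma\,d\nu\Big)^2.$$

**Theorem 2** (Ours). *Consider Setup 1 with an admissible $\nu$. Then*

$$f_3(z)\ \xrightarrow{\ d\ }\ \frac{\eta^3|z|^2q}{2\pi}\,F_\nu(T). \tag{3}$$

*Here $T=(T_1,\dots,T_N)$ lists the points of the finite mixed Poisson process (6), and every value $N\ge0$ has positive probability. For Gaussian weights, $F_\nu(T)=1_{N\ge1}/(2\pi)$. For every other admissible $\nu$, the limit in (3) has a different distribution.*

The next example starts from a centered initialization.

**Setup 2.** *Inputs are scalar and $\eta=1$. Initially $U=u\sim\mathcal N(0,I_n)$ and $V=b=b'=0$. The loss is the convex function with $\ell'(r)=\operatorname{sign}(r)\min(r^2,1)$. Train on the four minibatches*

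$$\{(1,1)\},\qquad\{(1,\tfrac14)\},\qquad\{(1,-2),(2,2),(2,2),(3,-2)\},\qquad\{(0,2)\}.$$

**Theorem 3** (Ours). *Consider Setup 2, and let $\mathcal K_n(R)=n^{-1}|x_4(-R)|^2-R^2/2$. Fix $\beta>0$.*

*(a) For Gaussian weights and all sufficiently large $R$, we have $\mathcal K_n(R)\le1/(8\pi^2)+\beta$ with high probability.*

*(b) For every admissible $\nu$ and $R>0$, we have $\liminf_n\mathbb P\big(\mathcal K_n(R)\ge\kappa_\nu/(4\pi)-\beta\big)>0$.*

*Thus the trained feature kernel separates $\nu$ from the Gaussian whenever $\kappa_\nu>1/(2\pi)$.*

**Continuous nonlinearities.** We now relax the Lipschitz condition slightly.

**Definition 1.** *A function $\phi$ is* $\epsilon$-nearly Lipschitz *if, for some $C$,*

$$|\phi(y)-\phi(y')|\le C|y-y'|^{1-\epsilon}(1+|y|+|y'|)^{2\epsilon}.$$

These classes increase with $\epsilon$, and $\epsilon=0$ gives the Lipschitz functions.

**Theorem 4** (Ours). *For every $\epsilon\in(0,1)$ there is a Tensor Program with one matrix and $\epsilon$-nearly Lipschitz nonlinearities whose last vector $g^L$ has the following property. For every admissible $\nu$ and every bounded continuous $\psi$,*

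$$\frac1n\sum_i\psi(g^L_i)\ \xrightarrow{\text{prob.}}\ \mathbb E\,\psi\big(Z\,\mathbb E|Z|\big),\qquad Z\sim\nu.$$

The limiting law has variance $(\mathbb E|Z|)^2$, so it determines $\nu$.

We prove Theorem 2 in Section 4, and Theorems 3 and 4 in Appendices B and C.

## 3 Applications

**Common initializations.** A single active neuron already separates the usual choices.

| Standardized law | $\kappa_\nu$ |
|---|---|
| Laplace | $1/8$ |
| Gaussian | $1/(2\pi)\approx0.159$ |
| Gaussian truncated at two standard deviations | $\approx0.169$ |
| Uniform | $3/16$ |
| Rademacher | $1/4$ |

Theorem 3 applies to the last three rows.

The event $N=1$ in Theorem 2 need not be rare. If $\nu$ has zero third moment, (6) shows that $N$ is Poisson with random mean $\Lambda G^2$, where $G$ is standard Gaussian and $\Lambda$ is proportional to $\eta^6$. Hence $\mathbb P(N=1)=\Lambda(1+2\Lambda)^{-3/2}$, which exceeds $0.19$ when $\Lambda=1$.

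**How far the Master theorem extends.** The following consequence of Theorem 1 shows that our examples give up little regularity. It is proved in Appendix D.

**Proposition 1.** *Suppose that $\psi$ and all $\phi^l$ are continuous and grow at most quadratically in the vector arguments, locally uniformly in the scalars. Suppose that $\phi^l$ grows at most linearly whenever its output $g^l$ is used. Then $\Psi_n$ converges in probability to a constant that is the same for all admissible $\nu$.*

Continuity cannot be dropped here, by Theorem 2. Linear growth cannot be raised to any power $1+\epsilon$, even with Hölder exponent $1-\epsilon$, by Theorem 4.

**Smoothing the activation.**

**Corollary 1.** *In Setup 1, replace ReLU by any $C^1$ activation with bounded derivative, such as Softplus at any temperature. Then $f_3(z)$ has a deterministic limit independent of $\nu$. No sequence of such limits converges in distribution to the ReLU limit (3).*

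*Proof.* A trained matrix is $W$ plus finitely many rank-one terms. SGD is therefore a program (1) whose scalars are normalized inner products [12]. The vectors multiplied by $W$ or $W^\top$ are continuous functions of linear growth, so Proposition 1 applies. The limit (3) is not constant, since $F_\nu(T)$ takes the values $0$ and $\kappa_\nu$ with positive probability. ∎

## 4 Proof of Theorem 2

**Where the proof of Theorem 1 stops.** The interpolation in [1] rests on moment bounds for individual coordinates, uniform in $n$. Such bounds fail here, since a few coordinates reach size $\sqrt n$. We follow those coordinates individually.

**Three lemmas.** The first two lemmas apply to both setups, with $a=1$ in Setup 2. Using the initial weights, put

$$x=\sigma(Ua),\quad q=\mathbb Ex_j^2,\quad q_n=|x|^2/n,\quad v=\sqrt{q/(2\pi)},$$

$$k=Wx,\qquad g=W^\top\sigma(k),\qquad\zeta_n=\sqrt n\Big(\frac{|\sigma(k)|^2}n-\frac q2\Big).$$

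An *edge set* is a set $J=\{j:U_{j\cdot}\in E_n\}$, where the $E_n$ are deterministic, $\mathbb P(U_{j\cdot}\in E_n)=O(1/n)$, and $\sup_{w\in E_n}\sigma(w\cdot a)\to0$. Its size is tight. We write $X_{iJ}=(X_{ij})_{j\in J}$.

**Lemma 1.** *(a) For $p\ge2$, $\ \mathbb E[|g_j|^p\mid U]^{1/p}\le x_j+C_p\sqrt{q_n}$.*

*(b) Condition on an edge set $J$ of fixed size and on the rows of $U$ in $J$. Then $(\zeta_n,(g_j)_{j\in J})$ converges in distribution to independent variables $(\zeta,(G_j))$, with $G_j\sim\mathcal N(0,q/2)$. The variable $\zeta$ is Gaussian with variance $5q^2/4+\operatorname{Var}(x_j^2)/4$ and mean $\mathbb EX_{11}^3\,\mathbb Ex_j^3/(3\sqrt{2\pi q})$.*

*(c) Under the same conditioning, the empirical law of $(k_i,X_{iJ})_{i\le n}$ converges in probability to $\mathcal N(0,q)\otimes\nu^{\otimes|J|}$, weakly and with all moments.*

**Lemma 2.** *Let $S\subset[n]$, $T^n\in(0,\infty)^S$ and $e\in\mathbb R^n$ depend arbitrarily on the weights. Assume that:*

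- *$T^n$ converges in distribution in $\bigsqcup_{N\ge0}(0,\infty)^N$ to a vector $T$ that has a density given its length;*
- *for every $\beta>0$ there is an edge set $J$ with $\limsup_n\mathbb P(S\not\subset J)\le\beta$;*
- *$|e|=o_P(\sqrt n)$.*

*Let $M_i=1\{X_{iS}\cdot T^n+e_i>0\}$. Then $F_\nu(T^n)\to F_\nu(T)$ in distribution, and*

$$\frac1{\sqrt n}\big(W^\top(\sigma(k)\odot M)\big)_S=v\,m(T^n)+o_P(1),$$

$$\frac1n\sum_i\sigma(k_i)\,\sigma\big(X_{iS}\cdot m(T^n)\big)=vF_\nu(T^n)+o_P(1).$$

**Lemma 3.** *For $N\ge1$, $F_\nu$ is positive on $(0,\infty)^N$. It equals $1/(2\pi)$ almost everywhere for every $N\ge1$ if and only if $\nu$ is Gaussian.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Section 4.1.

**Steps 1 and 2.** Since $V=0$, the first step changes only the readout, to $V_1=\eta\sigma(k)$. The second residual is therefore $\eta\zeta_n/\sqrt n$. Put $\varepsilon=-\eta^2\zeta_n/\sqrt n$. Every first-layer neuron is active on $a$, so

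$$V_2=(\eta+\varepsilon)\sigma(k),\qquad W_2=W+\varepsilon\eta\,\sigma(k)x^\top/n,\qquad U_2=U+\varepsilon\eta\,ga^\top. \tag{4}$$

With $s_j=-\sqrt n\,(Uz)_j>0$ and $c=\eta^3|a\cdot z|$, this gives

$$\sqrt n\,h_2(z)_j=c\,\zeta_ng_j-s_j. \tag{5}$$

Let $S$ be the set of $j$ for which (5) is positive, and let $T^n$ list the positive values in random order.

**The active neurons.** The density of $s_j$ is at most $s/(nz_1z_2)$, with equality on any fixed interval $[0,B]$ for large $n$. Thus $J=\{j:s_j\le B\}$ is an edge set. Its points $s_j$ converge to a Poisson process of intensity $s/(z_1z_2)$ on $[0,B]$. By Lemma 1(b), the limiting points, their marks $G_j$, and $\zeta$ are independent.

Neurons outside $J$ are negligible. The $x_j$ are bounded, so Lemma 1(a) with $p=4$ gives

$$\mathbb P(S\not\subset J,\ |\zeta_n|\le K)\le CK^4\int_B^\infty s^{-4}\,s\,ds\le CK^4B^{-2}.$$

Let $n$, then $B$, then $K$ tend to infinity. We find that $T^n$ converges in distribution to a vector $T$ which, given $\zeta$, lists a Poisson process on $(0,\infty)$ of intensity

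$$\rho_\zeta(t)=\frac{\mathbb E_G\,\sigma(c\zeta G-t)}{z_1z_2},\qquad G\sim\mathcal N(0,q/2). \tag{6}$$

For $\zeta\ne0$ this intensity is positive and integrable. Hence every length $N$ has positive probability, and given $N$ the vector $T$ has a positive density on $(0,\infty)^N$. The first two assumptions of Lemma 2 hold.

**Step 3.** The vector $x_2(z)$ equals $T^n/\sqrt n$ on $S$ and vanishes elsewhere. By (4),

$$n\,k_2(z)_i=X_{iS}\cdot T^n+e_i,\qquad|e|=o_P(1).$$

Thus $\chi=-1+o_P(1)$ and $\delta=(\eta+\varepsilon)\sigma(k)\odot M$, with $M$ as in Lemma 2. Neurons outside $S$ receive no update and stay inactive on $z$. For $j\in S$, Lemma 2 gives

$$h_3(z)_j=h_2(z)_j-\eta\chi|z|^2(W_2^\top\delta)_j=\sqrt n\,\big(\eta^2|z|^2v\,m_j(T^n)+o_P(1)\big).$$

Since $m_j\ge0$, the same expansion holds for $x_3(z)_j$. By (2) and (4), $\|W_3-W\|=o_P(1)$ and $|V_3-\eta\sigma(k)|=O_P(1)$. Therefore

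$$f_3(z)=\frac{\eta^3|z|^2v}n\sum_i\sigma(k_i)\,\sigma\big(X_{iS}\cdot m(T^n)\big)+o_P(1)=\eta^3|z|^2v^2F_\nu(T^n)+o_P(1).$$

This proves (3).

Suppose that the limit has the same law as for Gaussian weights. Then $F_\nu(T)\in\{0,1/(2\pi)\}$ almost surely. Since $F_\nu$ and the density of $T$ are positive, $F_\nu=1/(2\pi)$ almost everywhere for every $N\ge1$. By Lemma 3, $\nu$ is Gaussian. ∎

### 4.1 Proof of Lemma 3

Let $H(t)=\mathbb E\sigma(t\cdot\mathbf X)$. For $t\in(0,\infty)^N$ we have $t\cdot m(t)=H(t)>0$, so $m(t)\neq0$. Also,

$$F_\nu(t)=H(m(t))\ge\mathbb E\big[m(t)\cdot\mathbf X\,1_{t\cdot\mathbf X>0}\big]=|m(t)|^2. \tag{7}$$

This proves positivity. For Gaussian $\nu$, $m(t)=t/(\sqrt{2\pi}|t|)$ and $F_\nu=1/(2\pi)$.

Conversely, assume $F_\nu=1/(2\pi)$ almost everywhere. By (7), $|m(t)|\le(2\pi)^{-1/2}$ almost everywhere. Hence $H(t)\le|t|/\sqrt{2\pi}$, and by continuity this holds on the whole closed orthant. Applying it at $m(t)$ gives $|m(t)|\ge(2\pi)^{-1/2}$. Therefore

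$$|m(t)|^2=\frac1{2\pi}\quad\text{for almost every }t\text{ and every }N\ge1. \tag{8}$$

Fix $r\in\{1,2\}$ and $\alpha>0$. Let $\bar t\in\mathbb R^{r+K}$ have $r$ coordinates equal to $\alpha/\sqrt r$ and $K$ coordinates equal to $1/\sqrt K$. Then $\bar t\cdot\mathbf X=\alpha Y+G_K$, where $Y$ and $G_K$ are the normalized sums of the two blocks. The vector $m(\bar t)$ is constant on each block, so

$$|m(\bar t)|^2=\mathbb E[Y1_{\alpha Y+G_K>0}]^2+\mathbb E[G_K1_{\alpha Y+G_K>0}]^2.$$

Choose $t$ satisfying (8) with $|t-\bar t|\le1/K$. As $K\to\infty$, $\bar t\cdot\mathbf X$ has an atomless limit, so the indicators associated with $t$ and $\bar t$ differ by $o(1)$ in $L^2$. Bessel's inequality gives $|m(t)-m(\bar t)|\to0$.

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. The central limit theorem now yields

$$P(\alpha)^2+Q(\alpha)^2=\frac1{2\pi},\qquad P(\alpha)=\mathbb E[Y\Phi(\alpha Y)],\quad Q(\alpha)=\mathbb E\varphi(\alpha Y).$$

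We have $P'=\mathbb E[Y^2\varphi(\alpha Y)]>0$ and $Q'=-\alpha P'$. Differentiating the identity gives $P=\alpha Q$, and substituting back gives

$$\mathbb Ee^{-\alpha^2Y^2/2}=(1+\alpha^2)^{-1/2}\qquad(\alpha>0).$$

By uniqueness of Laplace transforms, $|Y|$ has the law of the absolute value of a standard Gaussian. Let $\hat\nu$ be the characteristic function of $\nu$. The case $r=1$ gives $\operatorname{Re}\hat\nu(s)=e^{-s^2/2}$. The case $r=2$ gives $\operatorname{Re}(\hat\nu(s)^2)=e^{-s^2}$. Together these force $\operatorname{Im}\hat\nu=0$, so $\nu$ is Gaussian. ∎

## 5 Related works

The closest work is [1], which builds on the interpolation of Chen and Lam [4]. Universality of iterative algorithms is also proved in [2, 10]. Han [6] gives quantitative bounds for Lipschitz first-order methods. Dwivedi and Kim [5] need only four moments for message passing with $C^1$ Lipschitz nonlinearities. Mosig García [8] obtains rates for Gaussian backward passes when the activation has a Lipschitz derivative. These theorems do not cover our examples.

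It is elementary that a localized vector defeats the central limit theorem, and universality for non-separable nonlinearities is studied under additional structural conditions in [7]. In our examples all initial vectors are iid and every neuron runs the same function. The computation itself produces the localized vector.

The observation that a discontinuity can amplify a vanishing vector is not ours. It motivates the rank stability assumption in the Gaussian theory [11]. We show that the amplified quantity can retain the weight law. Lemma 3 is related in spirit to characterizations of the Gaussian by moments of linear forms [3]. Proposition 1 adapts the approximation argument of [1, Appendix C].

## 6 Limitations of our results

Theorems 2 and 3 use a zero readout and a label equal to the limiting prediction. Theorem 3 also uses a minibatch whose gradient cancels at leading order. These examples rule out a general universality theorem for ReLU training. They make no claim about generic data, random readouts, or the NTK parametrization. Theorem 3 concerns the feature kernel and separates only the laws with $\kappa_\nu>1/(2\pi)$. The program in Theorem 4 is purpose-built, and its length grows as $\epsilon\to0$.

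## 7 Conclusions

The regularity assumptions of the non-Gaussian Master theorem cannot simply be removed. Three SGD steps on a suitable ReLU network separate the Gaussian from every other admissible law, and a nearly Lipschitz program can recover the law itself.

## References

[1] E. Golikov and G. Yang. Non-Gaussian Tensor Programs. *NeurIPS*, 2022. Numbering follows the submitted version.

[2] M. Bayati, M. Lelarge, and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[3] M. Sh. Braverman. The characteristic properties of normal and stable distributions. *Theory Probab. Appl.*, 30:465–474, 1986.

[4] W.-K. Chen and W.-K. Lam. Universality of approximate message passing algorithms. *Electron. J. Probab.*, 2021.

[5] R. Dwivedi and T. Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971, 2026.

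[6] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

[7] M. Lovig, T. Wang, and Z. Fan. On universality of non-separable approximate message passing algorithms. Preprint, 2025.

[8] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

[9] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[10] T. Wang, X. Zhong, and Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024.

[11] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685, 2020.

[12] G. Yang and E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

[13] G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466, 2022.

[14] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields*, 1988.

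## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We use the Marcinkiewicz–Zygmund bound $\|\sum Y_i\|_p\le C_p(\sum\|Y_i\|_p^2)^{1/2}$ for independent centered variables and $p\ge2$.

**(a)** Condition on $U$. The bound gives $\|k_i\|_p\le C_p\sqrt{q_n}$. The summands of $g_j=n^{-1/2}\sum_iX_{ij}\sigma(k_i)$ are iid, and

$$|\mathbb EX_{ij}\sigma(k_i)|=\big|\mathbb EX_{ij}\big(\sigma(k_i)-\sigma(k_i-X_{ij}x_j/\sqrt n)\big)\big|\le x_j/\sqrt n. \tag{9}$$

Applying the bound to the centered summands proves (a).

**(c)** Under the conditioning, the rows of $U$ outside $J$ are iid, and the moments of the corresponding $x_j$ change by $O(1/n)$. So the empirical moments of $x$ converge in probability, and $\sqrt n(q_n-q)\to\mathcal N(0,\operatorname{Var}x_j^2)$ in distribution.

Condition further on $U$. Passing to subsequences, we may assume that these empirical moments converge. The columns in $J$ contribute $o_P(1)$ to $k_1$. Lyapunov's theorem therefore gives $(k_1,X_{1J})\to\mathcal N(0,q)\otimes\nu^{\otimes|J|}$, and all moments are bounded. The rows are iid, so Chebyshev's inequality proves (c).

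**(b)** Still conditionally on $U$, apply Lyapunov's theorem to the iid vectors $(\sigma(k_i)^2,\ X_{iJ}\sigma(k_i))$. Their covariance converges to the diagonal matrix with entries $5q^2/4,q/2,\dots,q/2$. This limit is deterministic, so the centered sums are asymptotically independent of $\sqrt n(q_n-q)$. By (9), the conditional means of $g_j$, $j\in J$, tend to zero.

It remains to find the conditional mean of $\sigma(k_1)^2$. Let $\omega_n$ be the conditional characteristic function of $k_1$. The identity $s|s|=\frac4\pi\int_0^\infty(ts-\sin ts)\,t^{-3}dt$ gives

$$\mathbb E\sigma(k_1)^2-\frac{q_n}2=-\frac2\pi\int_0^\infty\frac{\operatorname{Im}\omega_n(t)}{t^3}\,dt.$$

For fixed $t$, Taylor expansion gives

$$\sqrt n\operatorname{Im}\omega_n(t)\to-\tfrac16\,\mathbb EX_{11}^3\,\mathbb Ex_j^3\;t^3e^{-qt^2/2}.$$

We also use Esseen's estimate [9, Chapter V, Lemma 1]. A sum of independent centered variables with total variance one and total third absolute moment $L$ has a characteristic function within $16L|t|^3e^{-t^2/3}$ of $e^{-t^2/2}$ for $|t|\le1/(4L)$.

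For $k_1/\sqrt{q_n}$ we have $L=O(n^{-1/2})$. So dominated convergence applies on $t\le c_0\sqrt n$ for some $c_0>0$, and the remaining integral is $O(1/n)$. Integrating the limit gives the stated mean of $\zeta$. ∎

### A.2 Proof of Lemma 2

Call $t$ *regular* if $\mathbb P(t\cdot\mathbf X=0,\ \mathbf X\ne0)=0$. By Fubini's theorem, almost every $t$ is regular, so $T$ is regular almost surely. By dominated convergence, $m$ and $F_\nu$ are continuous at regular points. This proves $F_\nu(T^n)\to F_\nu(T)$.

For the two expansions, we may assume that $S\subset J$, that $|J|$ is fixed, and that $S$ occupies fixed positions in $J$. Indeed, finitely many such cases exhaust all but an arbitrarily small probability. Let $\mu_n$ be the empirical law of $(k_i,X_{iS})$. By Lemma 1(c) and Skorokhod representation along subsequences, it suffices to treat deterministic sequences such that

$$\mu_n\to\mu=\mathcal N(0,q)\otimes\nu^{\otimes N}\text{ with all moments},\qquad T^n\to t\text{ regular},\qquad|e|=o(\sqrt n).$$

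The function $\mathbf X\sigma(k)1_{t\cdot\mathbf X>0}$ is continuous $\mu$-almost everywhere. Its $\mu_n$-average therefore tends to $v\,m(t)$.

Fix $\beta>0$. For large $n$, $M_i$ can differ from $1\{t\cdot X_{iS}>0\}$ only if $|e_i|>\beta$ or $|t\cdot X_{iS}|\le\beta(1+|X_{iS}|)$. There are $o(n)$ rows of the first kind, and they contribute $o(1)$ by Cauchy–Schwarz. Rows of the second kind contribute, in the limit, at most

$$v\,\mathbb E\big[|\mathbf X|\,1\{|t\cdot\mathbf X|\le\beta(1+|\mathbf X|)\}\big].$$

This tends to zero with $\beta$, by regularity. The first expansion follows. The second follows from $m(T^n)\to m(t)$ and the convergence of $\mu_n$. ∎

## B Proof of Theorem 3

Here $q=1/2$ and $v^2=1/(4\pi)$. Error terms for vectors refer to the Euclidean norm.

**Steps 1 and 2.** The first step sets $V_1=\sigma(k)$. With high probability, the second step has $\chi=-\varepsilon$, where $\varepsilon=-\zeta_n|\zeta_n|/n$. Thus

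$$V_2=(1+\varepsilon)\sigma(k),\quad W_2=W+\varepsilon\sigma(k)x^\top/n,\quad b_2'=\varepsilon\sigma(k),\quad b_2=\varepsilon g\odot1_{u>0},\quad U_2=u+b_2.$$

**Step 3.** For $\xi\in\{1,2,3\}$, these formulas give

$$x_2(\xi)=\xi x+O_P(n^{-1/2}),\qquad k_2(\xi)=\xi k+O_P(n^{-1/2}).$$

If $k_i>0\ge k_2(\xi)_i$, then $\sigma(k_i)\le|k_2(\xi)_i-\xi k_i|$. The backward signals therefore satisfy

$$\delta(\xi)=\sigma(k)+O_P(n^{-1/2}),\qquad W_2^\top\delta(\xi)=g+O_P(n^{-1/2}).$$

Since $f_2(\xi)=\xi/4+o_P(1)$, the four values of $\chi$ are exactly $1,-1,-1,1$ with high probability. The update is thus minus a second difference in $\xi$, which annihilates affine functions. Consequently

$$V_3=\sigma(k)+O_P(n^{-1/2}),\qquad\|W_3-W\|=O_P(1/n),\qquad b_3'=O_P(n^{-1/2}),$$

$$b_3=-g\odot D+O_P(n^{-1/2}),\qquad D=1_{h_2(1)>0}-2\cdot1_{h_2(2)>0}+1_{h_2(3)>0}. \tag{10}$$

Neurons with $u_j<0$ are inactive on all training inputs, so their input weights and biases never change. Put $y_j=-\varepsilon g_j$. A neuron with $u_j>0$ is active on $\xi$ exactly when $u_j>(1+1/\xi)y_j$. Hence

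$$D_j=1\{4y_j/3<u_j\le3y_j/2\}-1\{3y_j/2<u_j\le2y_j\}.$$

Let $S=\{j:g_jD_j<0\}$, and let $T^n$ list $(|g_j|)_{j\in S}$ in random order.

The set $J=\{j:0<nu_j\le B\}$ is an edge set. Its points $nu_j$ converge to a Poisson process of intensity $(2\pi)^{-1/2}$. On the event $\{|\zeta_n|\le K,\ q_n\le1\}$, Lemma 1(a) bounds the probability that some $j\notin J$ has $0<u_j\le2y_j$ by

$$CK^4\,n\,\mathbb E\big[(1+u_j^2)(nu_j)^{-2}1_{nu_j>B}\big]\le C'K^4(B^{-1}+n^{-1}).$$

As in Section 4, Lemma 1(b) shows that $T^n$ converges to a mixed Poisson process. Its conditional intensity is

$$c_\zeta\,\zeta^2\,t\,p(t)/\sqrt{2\pi},$$

where $p$ is the $\mathcal N(0,1/4)$ density, $c_\zeta=1/2$ for $\zeta>0$, and $c_\zeta=1/6$ for $\zeta<0$. In particular, $\mathbb P(|S|=1)$ has a positive limit.

The same argument shows that $g$, restricted to $\{j:0<u_j\le2y_j\}$, has norm $O_P(1)$. The leading parts of the third updates of $U$ and $b$ are supported on this set. Hence $|U_3-u|+|b_3|=O_P(1)$.

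**Step 4.** By (10), $\sqrt n\,k_3(0)_i=X_{iS}\cdot T^n+e_i$ with $|e|=O_P(1)$. Thus $\chi=-1$ with high probability. Let $M=1_{k_3(0)>0}$ and $g'=W^\top(\sigma(k)\odot M)$. For fixed $R$,

$$h_4(-R)=-Ru+g'\odot1_{b_3>0}+O_P(1). \tag{11}$$

The neurons with $u_j<0$ contribute $R^2/2+o_P(1)$ to $n^{-1}|x_4(-R)|^2$.

**Proof of (b).** With high probability $b_3$ is positive on $S$. By Lemma 2 and (11), the neurons in $S$ contribute $v^2|m(T^n)|^2+o_P(1)$. This equals $\kappa_\nu/(4\pi)+o_P(1)$ when $|S|=1$. All other contributions are nonnegative.

**Proof of (a).** Let $I=\{j:u_j>0,\ g'_j>Ru_j\}$. By (11), $\mathcal K_n(R)\le|g'_I|^2/n+o_P(1)$.

Each $j\in I$ has $u_j\le R^{-1/2}$ or $g_j'>R^{1/2}$. With high probability $|g'|^2\le9n$, and so $|I|\le\rho n$ with $\rho=R^{-1/2}+9/R$. Whatever the mask $M$,

$$\frac{|g_I'|}{\sqrt n}\le\sup_w\frac1n\sum_i\sigma(k_i)\,\sigma((Xw)_i), \tag{12}$$

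where $w$ ranges over unit vectors with at most $\rho n$ nonzero coordinates.

Let $\Pi$ be the orthogonal projection onto $x$, and let $X'$ be an independent copy of $X$. The matrix $\tilde X=X+(X'-X)\Pi$ is standard Gaussian and independent of $(u,k)$. With high probability, all these $w$ satisfy

$$|\Pi w|\le\frac{(\rho n)^{1/4}(\sum_jx_j^4)^{1/4}}{|x|}\le C\rho^{1/4}.$$

Replacing $X$ by $\tilde X$ in (12) therefore costs at most $C\rho^{1/4}$.

Fix $w$ and condition on $(u,k)$. The resulting average has mean

$$\frac1{\sqrt{2\pi}\,n}\sum_i\sigma(k_i)=\frac v{\sqrt{2\pi}}+o_P(1).$$

When $|\sigma(k)|^2\le n$, the average is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector $\tilde Xw$. It exceeds its mean by $\tau$ with probability at most $e^{-n\tau^2/2}$.

For $\tau<1$, the sparse unit vectors have a $\tau$-net of size at most $(3e/(\rho\tau))^{\rho n}$, and passing to the net costs $C\tau$. For $\rho$ small in terms of $\tau$, a union bound gives, with high probability,

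$$|g_I'|/\sqrt n\le v/\sqrt{2\pi}+C(\tau+\rho^{1/4}).$$

Since $v^2/(2\pi)=1/(8\pi^2)$, taking $\tau$ small and then $R$ large proves (a). ∎

## C Proof of Theorem 4

We may assume $\epsilon<1/4$. Write $\langle w\rangle=n^{-1}\sum_jw_j$. All statements below hold with high probability, and $o(1)$ means convergence to zero in probability. Unused outputs of (1) are discarded.

**Selecting one coordinate.** Let $z,z'$ be the initial vectors and $c=\langle z'\rangle$. Define

$$\tau=\frac{\min(c^2,1)}{\sqrt{\log(e+1/|c|)}},\qquad y_j=\tau e^{-|z_j|/\tau},$$

with both equal to zero at $c=0$. Then $y_j\in[0,1]$ is a Lipschitz function of $(z_j,c)$.

Let $j_*$ minimize $|z_j|$. Both $n|z_{j_*}|$ and $n\tau\sqrt{\log n}$ converge in distribution to positive finite limits. Hence $y_{j_*}=n^{-1+o(1)}$. Conditionally on $c$, $j_*$ and $z_{j_*}$, with $|z_{j_*}|\le1$, the other $|z_j|$ exceed $|z_{j_*}|$ and have bounded densities. So the conditional mean of $\sum_{j\ne j_*}y_j/y_{j_*}$ is at most $Cn\tau=o(1)$. It follows that

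$$\sigma\big(2\langle y\rangle y-\langle y^2\rangle\big)=n^{-3+o(1)}e_{j_*},$$

where $e_{j_*}$ is a standard basis vector. Clipping the two scalar arguments to $[0,1]$ makes this nonlinearity Lipschitz without changing its value.

Let $\mathbf Z$ be column $j_*$ of $X$. Its entries are iid with law $\nu$, because $j_*$ is independent of $X$. Multiplication by $W$ gives a vector $\lambda\mathbf Z$ with $\lambda=n^{-7/2+o(1)}$.

We will use the following fact. If a vector $p$ is a function of $(z,z',\mathbf Z)$, then for every $\beta>0$,

$$\max_{j\ne j_*}|(W^\top p)_j|\le n^\beta|p|/\sqrt n. \tag{13}$$

Indeed, conditionally on these variables the other columns of $X$ remain iid. The moment bound of Appendix A.1 and a union bound give (13).

**Amplifying it.** Suppose that we have $g=\lambda\mathbf Z$, where $\lambda=n^{-\alpha+o(1)}$ is a function of $(z,z',\mathbf Z)$ and $0<\alpha\le7/2$. Put $\theta=1-\epsilon/2$ and compute, with absolute values and powers taken entrywise,

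$$w=W^\top\big(\operatorname{sign}(g)|g|^\theta\big),\qquad s=\langle|g|^{1-\epsilon}\rangle,\qquad g^+=W\sigma(w-s).$$

By the law of large numbers and (13),

$$w_{j_*}=n^{1/2-\alpha\theta+o(1)},\qquad s=n^{\alpha\epsilon/2-\alpha\theta+o(1)},\qquad\max_{j\ne j_*}|w_j|\le n^{-\alpha\theta+o(1)}.$$

Since $0<\alpha\epsilon/2<1/2$, only coordinate $j_*$ survives the threshold. Hence $g^+=\lambda^+\mathbf Z$ with

$$\lambda^+=(w_{j_*}-s)/\sqrt n=n^{-\alpha\theta+o(1)}.$$

This is again a function of $(z,z',\mathbf Z)$.

Repeat the round a fixed number of times, until the current exponent satisfies $\alpha\theta(1+\epsilon)<\epsilon/2$. Then do one more round with $\sigma(w-s)^{1+\epsilon}$ in place of $\sigma(w-s)$. The result is $g=\lambda\mathbf Z$ with

$$\lambda=n^{\gamma+o(1)},\qquad\gamma=\epsilon/2-\alpha\theta(1+\epsilon)\in(0,1/2).$$

**Normalizing it.** Let $\operatorname{clip}$ denote entrywise projection onto $[-1,1]$, and compute

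$$w=W^\top\operatorname{clip}(g),\qquad s=\langle|g|\rangle,\qquad g^L=W\sigma(w-s).$$

For real $r$ we have $|r|-1/\lambda\le r\operatorname{clip}(\lambda r)\le|r|$. Thus $w_{j_*}=\sqrt n\,(\mathbb E|Z|+o(1))$. Also $s=n^{\gamma+o(1)}$, so by (13) the threshold removes every other coordinate. Therefore

$$g^L=(\mathbb E|Z|+o(1))\,\mathbf Z,$$

and the law of large numbers gives the stated limit.

Each nonlinearity is Lipschitz, or is a power or signed power of a Lipschitz function with exponent in $[1-\epsilon,1+\epsilon]$. All are $\epsilon$-nearly Lipschitz. ∎

## D Proof of Proposition 1

Call a tuple $g$ of program vectors *approximable* if the following holds. For every $\beta>0$ there is a polynomially smooth program on the same inputs, not depending on $\nu$, whose vectors $\tilde g$ satisfy $|g-\tilde g|\le\beta\sqrt n$ with high probability for each admissible $\nu$.

Apply Theorem 1 to $\tilde g$ with compactly supported smooth tests and with fourth powers. The empirical law of $\tilde g$ converges in probability, in the quadratic Wasserstein distance, to a law independent of $\nu$. These laws form a Cauchy family as $\beta\to0$. So the empirical law of an approximable $g$ converges in the same sense to a law $\mu$ independent of $\nu$. If the scalars converge to constants $\mathring c$, then

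$$\frac1n\sum_i\psi(g_i,c)\to\int\psi(\cdot,\mathring c)\,d\mu \tag{14}$$

in probability, for every continuous $\psi$ of quadratic growth locally uniformly in $c$.

We prove by induction that the used vectors are approximable and that the scalars converge to constants independent of $\nu$. This is clear for the inputs. At line $l$, (14) gives the convergence of $c^l$.

If $g^l$ is used, choose a compactly supported smooth $\tilde\phi$ with

$$\int|\phi^l(\cdot,\mathring c)-\tilde\phi|^2\,d\mu<\beta^2.$$

The squared difference has quadratic growth, so (14) gives $|x^l-\tilde\phi(g)|\le\beta\sqrt n$ with high probability. Since $\tilde\phi$ is Lipschitz, we can choose $\tilde g$ with both $|g-\tilde g|$ and $|\tilde\phi(g)-\tilde\phi(\tilde g)|$ at most $\beta\sqrt n$. As $\|A^l\|\le3$ with high probability,

$$|g^l-A^l\tilde\phi(\tilde g)|\le6\beta\sqrt n.$$

This completes the induction, and (14) proves the proposition. ∎
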